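# SHARP ERROR BOUNDS FOR REGULARIZED SEMIDEFINITE COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A solvable monotone affine complementarity problem over the $n\times n$ positive semidefinite matrices, possibly with free variables, can be regularized by adding $\epsilon$ times a strongly monotone Lipschitz mapping. We determine the worst-case order of the distance from the regularized solution to its limit. It is $\epsilon^{1/(3\cdot 2^{n-1}-3)}$ for $n\ge3$. If the linear part is self-adjoint, it is $\epsilon^{1/2^n}$ for $n\ge 2$. More precisely, we find the exact worst-case exponent for every pair of ranks of the limiting matrix and its slack. Each exponent is attained by Tikhonov regularization about a suitable center. For this class of mappings and regularizers, this answers the semidefinite part of a question of Tseng.

**Keywords:** Semidefinite complementarity problem, Tikhonov regularization, error bound, facial reduction

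**AMS subject classification:** 90C22, 90C31, 90C33

## 1 Introduction

Let $\mathcal S^n$ be the space of real symmetric matrices of order $n\ge2$, and let $\mathcal S^n_+$ be its positive semidefinite cone. For $m\ge0$, put $\mathcal H:=\mathcal S^n\times\Re^m$, $K:=\mathcal S^n_+\times\Re^m$ and $K^*:=\mathcal S^n_+\times\{0\}$. The monotone semidefinite linear complementarity problem (cf. [9]) asks for an $x$ with

$$x\in K,\qquad F(x)\in K^*,\qquad \langle x,F(x)\rangle=0, \tag{1}$$

where $F(x)=Mx+q$ and $\langle Mx,x\rangle\ge0$ for all $x\in\mathcal H$. We assume throughout that the solution set $\Sigma$ is nonempty. Let $G:K\to\mathcal H$ be strongly monotone with modulus $\mu>0$ and Lipschitz continuous with constant $L$. For each $\epsilon>0$, the regularized problem

$$x^\epsilon\in K,\qquad F(x^\epsilon)+\epsilon G(x^\epsilon)\in K^*,\qquad \langle x^\epsilon,F(x^\epsilon)+\epsilon G(x^\epsilon)\rangle=0 \tag{2}$$

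has a unique solution. The set $\Sigma$ is closed and convex, and as $\epsilon\to0$, $x^\epsilon$ tends to the unique $\bar x\in\Sigma$ satisfying

$$\langle G(\bar x),z-\bar x\rangle\ge0\qquad\forall z\in\Sigma \tag{3}$$

(see [4] and [7, Sections 2.3 and 12.2]). The choice $G(x)=x-a$ is Tikhonov regularization with center $a$. Our subject is the size of $\|x^\epsilon-\bar x\|$.

Problem (1) includes the Karush-Kuhn-Tucker conditions of linear and convex quadratic semidefinite programs, with the equality multipliers as free variables. If $M$ is self-adjoint, (1) describes the minimizers of a convex quadratic function over $K$, as in semidefinite least squares.

For the nonnegative orthant, Tseng [16, Proposition 2 and Note 4] proved $\|x^\epsilon-\bar x\|=O(\sqrt\epsilon)$, even for pseudo-monotone affine $F$. He first bounded $\mathrm{dist}(x^\epsilon,\Sigma)$ by Hoffman's lemma and then bounded $\|x^\epsilon-\bar x\|^2$ by a multiple of this distance. He asked whether his results extend to the semidefinite cone [16, Q4].

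The semidefinite counterpart of Hoffman's lemma is Sturm's error bound [15], which rests on the facial reduction of Borwein and Wolkowicz [3]. For matrices of order $n$, its exponent is $2^{1-n}$ in the worst case; see [6, 10, 11, 14] for extensions and tightness results. Problem (1) involves two matrices of order $n$, so inserting Sturm's bound into Tseng's argument gives an exponent of order $4^{-n}$. For convex minimization under a growth condition, Friedlander and Tseng [8] bounded the distance from the regularized solution to the solution set. Under such a condition, Song, Shi and Jiang [13] recently obtained sharp bounds on the objective gaps. Basu and Mohammad-Nezhad [1] used Puiseux series to bound the convergence rate of the semidefinite central path. These results do not determine the exponent of $\|x^\epsilon-\bar x\|$, and we know of no earlier result that does.

In this paper we determine that exponent. Let $\bar X$ and $\bar S$ be the matrix parts of $\bar x$ and $\bar s:=F(\bar x)$, and put

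$$\rho_X:=\operatorname{rank}\bar X,\qquad \rho_S:=\operatorname{rank}\bar S,\qquad \kappa:=n-\rho_X-\rho_S\ge0 .$$

Thus $\kappa$ measures the failure of strict complementarity at the limit. Define $\nu$ by the following table.

| Limit pair | $\nu$ for general $M$ | $\nu$ for self-adjoint $M$ |
|---|---|---|
| $\kappa=0$ | $1$ | $1$ |
| $\kappa\ge1,\ \bar X\ne0,\ \bar S\ne0$ | $3\cdot2^\kappa-1$ | $2^{\kappa+1}-1$ |
| $\kappa\ge1,\ \bar X\ne0,\ \bar S=0$ | $3\cdot2^\kappa-3$ | $2^{\kappa+1}-1$ |
| $\kappa\ge1,\ \bar X=0,\ \bar S\ne0$ | $3\cdot2^\kappa-3$ | $2^\kappa$ if $\kappa\ge2$; $1$ if $\kappa=1$ |
| $\bar X=\bar S=0$ | $2^n$ | $2^n$ |

We show that $\|x^\epsilon-\bar x\|=O(\epsilon^{1/\nu})$ (Proposition 2). We also show that this order is attained for every pair of ranks, in some cases with the help of free variables (Proposition 3). The worst exponents for $n=2,3,4,5,\dots$ are therefore $1/4,\ 1/9,\ 1/21,\ 1/45,\dots$, against $1/4,\ 1/8,\ 1/16,\ 1/32,\dots$ for self-adjoint $M$. These worst cases need no free variables.

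The upper bound comes from comparing regularized solutions at two proportional values of $\epsilon$. This comparison limits the facial reduction steps that the matrix and its slack can require together. The slowest examples couple Sturm's chain of squarings, through a skew-adjoint term, to an eigenvalue of the slack that vanishes slowly.

We use the trace inner product on $\mathcal S^n$ and write $M^T$ for the adjoint of $M$. The matrix parts of $x,s\in\mathcal H$ are denoted by $X,S$. For a subspace $U\subset\Re^n$, $\mathcal S_+(U)$ is the cone of positive semidefinite matrices with range in $U$. Also, $t_+:=\max\{t,0\}$. For nonnegative functions of a parameter tending to $0$, $f\lesssim f'$ means that eventually $f\le Cf'$ for a constant $C$. We write $f\asymp f'$ if $f\lesssim f'\lesssim f$, $f\sim f'$ if $f/f'\to1$, and $f\gg f'$ if $f/f'\to\infty$.

## 2 Error Bounds in Terms of the Limiting Ranks

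Let $\bar g:=G(\bar x)$. Since $G$ need not be semialgebraic, we work with a semialgebraic set that retains the properties we need. Let $W_\epsilon$ be the set of pairs $(x,g)$ such that, with $s:=F(x)+\epsilon g$,

$$x\in K,\quad s\in K^*,\quad\langle x,s\rangle=0,\quad \|g-\bar g\|\le L\|x-\bar x\|,\quad\langle g-\bar g,x-\bar x\rangle\ge\mu\|x-\bar x\|^2 .$$

It contains $(x^\epsilon,G(x^\epsilon))$. Let $\mathcal L$ be the affine set of pairs $(z,z')\in\mathcal H\times\mathcal H$ with

$$z'=F(z),\qquad (M+M^T)(z-\bar x)=0,\qquad\langle z,\bar s\rangle+\langle\bar x,z'\rangle=0. \tag{4}$$

Our first proposition adapts known arguments. Part (a) follows [16, Proposition 2], and part (b) follows the description of the solution set of a monotone linear complementarity problem in [5, Section 3.1].

**Proposition 1**

(a). *For every $\epsilon>0$ and $(x,g)\in W_\epsilon$, we have $\langle g,z-x\rangle\ge0$ for all $z\in\Sigma$, and*

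$$\mu\|x-\bar x\|^2\le\langle\bar g,\bar x-x\rangle\le\|\bar g\|\,\mathrm{dist}(x,\Sigma). \tag{5}$$

*In particular, $\|x-\bar x\|\le\|\bar g\|/\mu$ and $W_\epsilon$ is compact.*

(b). *We have $\mathcal L\cap(K\times K^*)=\{(z,F(z)):z\in\Sigma\}$. Moreover, there is a constant $C$ such that, for all $\epsilon\in(0,1)$ and $(x,g)\in W_\epsilon$,*

$$\mathrm{dist}((x,s),\mathcal L)\le C\big(\epsilon+\sqrt{\epsilon\,\mathrm{dist}(x,\Sigma)}\big).$$

**Proof.** Suppose $(x,s)$ and $(x',s')$ are orthogonal pairs in $K\times K^*$, with $s=F(x)+\epsilon g$ and $s'=F(x')+\epsilon'g'$. Expanding $\langle x-x',s-s'\rangle$ in two ways gives

$$\langle x,s'\rangle+\langle x',s\rangle+\langle M(x-x'),x-x'\rangle=\langle\epsilon g-\epsilon'g',x'-x\rangle . \tag{6}$$

All three terms on the left are nonnegative.

(a). Taking $x'=z$ and $\epsilon'=0$ gives $\langle g,z-x\rangle\ge0$. For $z=\bar x$, this and the definition of $W_\epsilon$ yield

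$$0\le\langle g,\bar x-x\rangle\le\langle\bar g,\bar x-x\rangle-\mu\|x-\bar x\|^2 .$$

If $z$ is the point of $\Sigma$ nearest to $x$, then (3) gives $\langle\bar g,\bar x-x\rangle\le\langle\bar g,z-x\rangle$. This proves (5).

(b). By (6) with $\epsilon=\epsilon'=0$, every pair $(z,F(z))$ with $z\in\Sigma$ lies in $\mathcal L$. Conversely, (4) implies $\langle z,z'\rangle=\langle z-\bar x,M(z-\bar x)\rangle=0$. This proves the first assertion.

Now take $x'=\bar x$ and $\epsilon'=0$ in (6). By the proof of (a), each term on the left is at most $\epsilon\|\bar g\|\mathrm{dist}(x,\Sigma)$. Since $M+M^T$ is positive semidefinite, $\|(M+M^T)(x-\bar x)\|^2$ is bounded by a multiple of the same quantity. Also $s-F(x)=O(\epsilon)$. These estimates bound the residuals of the linear system (4) at $(x,s)$, and hence the distance to $\mathcal L$. ∎

The next proposition is our main upper bound. Its proof uses two standard facts of real algebraic geometry (see [2]). First, sets and functions defined from semialgebraic ones by first-order formulas are semialgebraic. Second, a bounded semialgebraic function of $\epsilon\in(0,1)$ is, near $0$, a convergent power series in $\epsilon^{1/N}$ for some positive integer $N$. In particular, if $f\ge0$ and $f'>0$ are such functions, then either $f\lesssim f'$ or $f\gg f'$.

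**Proposition 2** *Let $n\ge2$ and $m\ge0$. Let $F$ be monotone and affine with $\Sigma\neq\emptyset$, and let $G$ be strongly monotone and Lipschitz continuous. Let $\nu$ be given by the table, using its last column if $M$ is self-adjoint. Then there exists $\tau>0$ such that*

$$\|x^\epsilon-\bar x\|\le\tau\,\epsilon^{1/\nu}\qquad\forall\epsilon>0 .$$

**Proof.** By Proposition 1(a), only small $\epsilon$ need be considered.

*Step 1: a semialgebraic curve.* Among the points of $W_\epsilon$ that maximize $\|x-\bar x\|$, the lexicographically smallest depends semialgebraically on $\epsilon$. It therefore suffices to prove the bound along an arbitrary semialgebraic curve $(x,g)=(x(\epsilon),g(\epsilon))\in W_\epsilon$.

Such a curve is bounded, and the cluster points of $x$ as $\epsilon\to0$ lie in $\Sigma$. By (5), $x\to\bar x$. Put

$$\Delta:=\|x-\bar x\|+\epsilon,\qquad d:=\mathrm{dist}(x,\Sigma)+\epsilon,\qquad\delta:=\sqrt d,\qquad r:=\sqrt{\epsilon d}.$$

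These functions tend to $0$, and our aim is $\Delta^\nu\lesssim\epsilon$. By Proposition 1,

$$\epsilon\le r\le d\le\Delta\lesssim\delta,\qquad r^2=\epsilon\delta^2\le\epsilon\Delta,\qquad\|s-\bar s\|\lesssim\Delta,\qquad\mathrm{dist}((x,s),\mathcal L)\lesssim r. \tag{7}$$

Fix $\theta\in(0,1)$ and apply (6) at $\epsilon$ and $\epsilon'=\theta\epsilon$. Its right-hand side equals

$$(\epsilon-\epsilon')\langle\bar g,x'-x\rangle+\epsilon\,O\big(\|x-\bar x\|^2+\|x'-\bar x\|^2\big).$$

By (5), this is $O(\epsilon\,d(\epsilon)+\epsilon\,d(\theta\epsilon))$. Since $d$ is asymptotic to a multiple of a power of $\epsilon$, we obtain

$$\langle X(\theta\epsilon),S(\epsilon)\rangle\lesssim r^2. \tag{8}$$

*Step 2: the scales of $X$ and $S$.* Expand the positive semidefinite square roots as

$$X^{1/2}=\sum_{\alpha\ge0}\epsilon^\alpha P_\alpha,\qquad S^{1/2}=\sum_{\beta\ge0}\epsilon^\beta Q_\beta ,$$

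with symmetric coefficients and exponents in $\frac1N\mathbb Z$. The subspaces $R_\alpha:=\sum_{\alpha'\le\alpha}\operatorname{range}P_{\alpha'}$ form a chain. Refine it to a chain $U_0\subset\dots\subset U_n$ with $\dim U_i=i$.

For $1\le i\le n$, let $a_i$ be the least $\alpha$ with $\dim R_\alpha\ge i$, and put $\xi_i:=\epsilon^{2a_i}$. If there is no such $\alpha$, or if $i=n+1$, put $\xi_i:=0$. Define $V_j$, $b_j$ and $\sigma_j$ from $S$ in the same way. The subspaces $U_i$ and $V_j$ do not depend on $\epsilon$.

We have $1\ge\xi_1\ge\dots\ge\xi_{n+1}$. Since $P_0=\bar X^{1/2}$, we have $U_{\rho_X}=\operatorname{range}\bar X$, and $\xi_i=1$ exactly when $i\le\rho_X$. We claim that

$$\mathrm{dist}(X,\mathcal S_+(U_i))\lesssim\sqrt{\xi_1\xi_{i+1}}\qquad(0\le i\le n), \tag{9}$$

$$\xi_i\lesssim u^TXu\qquad\text{for each fixed nonzero }u\in U_i, \tag{10}$$

that the same holds for $S$, and that

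$$\xi_i\sigma_j\lesssim r^2\qquad\text{whenever }1\le i,j\le n\text{ and }i+j>n. \tag{11}$$

Let $\Pi$ be the orthogonal projector onto $U_i$. Then $\|(I-\Pi)X^{1/2}\|\lesssim\sqrt{\xi_{i+1}}$ and $\|X^{1/2}\|\lesssim\sqrt{\xi_1}$. Hence $\|X-\Pi X\Pi\|\lesssim\sqrt{\xi_1\xi_{i+1}}$, which gives (9).

For (10), we may assume $\xi_i\neq0$. Then $u\in R_{a_i}$, so $P_\alpha u\ne0$ for some $\alpha\le a_i$. Thus $\xi_i\lesssim\|X^{1/2}u\|^2$.

For (11), we may assume $\xi_i\sigma_j\ne0$. Since $U_i\cap V_j\ne\{0\}$, these subspaces are not orthogonal. Hence $P_\alpha Q_\beta\ne0$ for some $\alpha\le a_i$ and $\beta\le b_j$. Let $c\le a_i+b_j$ be the least value of $\alpha+\beta$ among all pairs with $P_\alpha Q_\beta\neq0$. Then

$$X(\theta\epsilon)^{1/2}S(\epsilon)^{1/2}=\epsilon^c\sum_{\alpha+\beta=c}\theta^\alpha P_\alpha Q_\beta+o(\epsilon^c).$$

Distinct powers of $\theta$ are linearly independent, so the finite sum is nonzero for some $\theta\in(0,1)$. The squared norm of the left-hand side is $\langle X(\theta\epsilon),S(\epsilon)\rangle$. By (8), $\xi_i\sigma_j\le\epsilon^{2c}\lesssim r^2$.

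We also record a consequence of (7) and (10):

$$\xi_1\lesssim\delta\ \text{ if }\bar X=0,\qquad\sigma_1\lesssim\delta\ \text{ if }\bar S=0. \tag{12}$$

*Step 3: one facial reduction step.* Call $(k,l)$ *admissible* if $\rho_X\le k\le n$ and $\rho_S\le l\le n$. For such a pair, put

$$\eta(k,l):=r+\mathrm{dist}(X,\mathcal S_+(U_k))+\mathrm{dist}(S,\mathcal S_+(V_l)).$$

Note that $\eta(k,l)\lesssim\Delta\to0$. Writing $\eta$ for $\eta(k,l)$, we claim that

$$d\lesssim\eta,\qquad\text{or}\qquad k>\rho_X\text{ and }\xi_k\lesssim\eta,\qquad\text{or}\qquad l>\rho_S\text{ and }\sigma_l\lesssim\eta. \tag{13}$$

Let $\mathcal C:=(\mathcal S_+(U_k)\times\Re^m)\times(\mathcal S_+(V_l)\times\{0\})$. Both $\mathcal C$ and $\mathcal L$ contain $(\bar x,\bar s)$, and $(x,s)$ is within $O(\eta)$ of each. Hence $(x,s)$ is within $O(\eta)$ of a point of the affine set $\mathcal L\cap\operatorname{span}\mathcal C$.

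Suppose $\mathcal L$ meets the relative interior $\operatorname{ri}\mathcal C$. Moving the point just found a fraction $O(\eta)$ of the way toward a fixed point of $\mathcal L\cap\operatorname{ri}\mathcal C$ brings it into $\mathcal L\cap\mathcal C$. Proposition 1(b) then gives $d\lesssim\eta$.

Otherwise, some hyperplane contains $\mathcal L$ and has $\operatorname{ri}\mathcal C$ strictly on one side [12, Theorem 11.2]. It supports the cone $\mathcal C$, so it passes through the origin. Thus there is a linear functional that vanishes on $\mathcal L$ and is nonnegative, but not identically zero, on $\mathcal C$. On $\operatorname{span}\mathcal C$ it is represented by matrices $A\in\mathcal S_+(U_k)$ and $B\in\mathcal S_+(V_l)$, not both zero. Evaluating it at the orthogonal projection of $(x,s)$ onto $\operatorname{span}\mathcal C$ gives

$$\langle A,X\rangle+\langle B,S\rangle\lesssim\eta .$$

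If $A\ne0$, then (10) gives $\xi_k\lesssim\eta\to0$, so $k>\rho_X$. The case $B\ne0$ is symmetric. This proves (13).

At the smallest admissible pair we have the stronger bound

$$\Delta\lesssim\eta(\rho_X,\rho_S). \tag{14}$$

For this pair, $(\bar x,\bar s)\in\operatorname{ri}\mathcal C$. Write $\mathcal L\cap\operatorname{span}\mathcal C=\{(\bar x+v,\bar s+Mv):v\in T\}$, where $T$ is a subspace. Then $\bar x+v\in\Sigma$ for all small $v\in T$, so $\bar g\perp T$ by (3).

Decompose $x-\bar x=v+v'$ with $v\in T$ and $v'\perp T$. Then $\|v'\|\lesssim\eta$. Apply Proposition 1(a) to $z=\bar x+v+t$, with $t$ in a fixed small ball of $T$. It gives $\langle g,t\rangle\ge\langle g,v'\rangle$, so the projection of $g$ onto $T$ is $O(\eta)$. Therefore

$$\mu\|x-\bar x\|^2\le\langle g,v\rangle+\langle g-\bar g,v'\rangle\lesssim\eta\|x-\bar x\| .$$

Since $\epsilon\le\eta$, this proves (14).

*Step 4: repeated reduction.* Define the *height* of an admissible pair by $h:=k+l-\rho_X-\rho_S$, and put $j:=(k-1)_++(l-\rho_S-1)_+$. We claim that

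$$\Delta^{2^h}\lesssim\eta(k,l), \tag{15}$$

$$\delta^{2^h}\lesssim\eta(k,l)\qquad\text{if }\rho_S=0<l\ \text{ or }\ \rho_X=0<k, \tag{16}$$

$$\delta^{2^j}\lesssim\eta(k,l)/\delta\qquad\text{if }\rho_X=0,\text{ and either }\rho_S=0\text{ or }l=\rho_S. \tag{17}$$

Start from $(k,l)$. As long as the first alternative of (13) fails, lower by one an index supplied by the other alternatives. The process stops after at most $h$ steps, at a pair where $d\lesssim\eta$.

By (9), a step that lowers $k$ replaces $\eta$ by

$$\eta'\lesssim\eta+\sqrt{\xi_1\xi_k}\lesssim\eta+\sqrt{\xi_1\eta}\lesssim\sqrt\eta .$$

The same holds for $l$. A step that lowers an index from $1$ to $0$ is *free*, in the sense that $\eta'\lesssim\eta$.

If the process takes fewer than $h$ steps, then $\delta^2=d\lesssim\eta(k,l)^{2^{1-h}}$. This gives both (15) and (16). If it takes $h$ steps, it ends at $(\rho_X,\rho_S)$, and (14) gives (15). Under the hypothesis of (16), one of these $h$ steps is free, so again $d\lesssim\eta(k,l)^{2^{1-h}}$.

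Under the hypothesis of (17), at most $j$ steps are not free. By (12) and $\eta\lesssim\delta$, each of them satisfies $\eta'/\delta\lesssim\sqrt{\eta/\delta}$. Hence $\delta=d/\delta\lesssim(\eta(k,l)/\delta)^{2^{-j}}$, which is (17).

*Step 5: the starting pair.* From now on, let $k$ be the number of indices $i$ with $\xi_i\gg r$, and let $l$ be the number with $\sigma_i\gg r$. This pair is admissible, and $k+l\le n$ by (11). Since $\xi_{k+1},\sigma_{l+1}\lesssim r$, (9) gives

$$\eta:=\eta(k,l)\lesssim r+\sqrt{(\xi_1+\sigma_1)r}\lesssim\sqrt r. \tag{18}$$

If $M$ is self-adjoint, then $z'=\bar s$ throughout $\mathcal L$, so $\|s-\bar s\|\lesssim r$. When $\rho_S<n$, applying (10) to $S$ and a nonzero vector of $V_{\rho_S+1}\cap\ker\bar S$ gives $\sigma_{\rho_S+1}\lesssim r$. Thus

$$\|s-\bar s\|\lesssim r,\qquad l=\rho_S,\qquad\eta\lesssim r+\sqrt{\xi_1\xi_{k+1}}\qquad\text{if $M$ is self-adjoint.} \tag{19}$$

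In each of the following cases, we assume that the earlier cases do not apply.

<u>Case 1.</u> $\kappa=0$.

Here $(k,l)=(\rho_X,\rho_S)$. Either $k=n$ and $\xi_{k+1}=0$, or $\sigma_l=1$ and (11) gives $\xi_{k+1}\lesssim r^2$. Likewise $\sigma_{l+1}\lesssim r^2$. By (9) and (14), $\Delta\lesssim r\le\sqrt{\epsilon\Delta}$. Hence $\Delta\lesssim\epsilon$.

<u>Case 2.</u> Either $\max\{k,l\}=n$, or $M$ is self-adjoint and $k+l=n$.

In the first situation the other index is $0$, and (9) gives $\eta\lesssim r$. In the second, with $k,l\ge1$, (11) and (19) give the same bound. By the choice of $k$ and $l$, only the first alternative of (13) is possible. So $d\lesssim r$, and hence

$$\Delta^2\lesssim d\lesssim\epsilon .$$

This suffices unless $\nu=1$, that is, unless $M$ is self-adjoint, $\bar X=0$ and $\kappa=1$. In that event $k=1$, so $X\neq0$ and $S$ is singular. Let the unit vector $u$ span $\ker\bar S$. We have $\|S-\bar S\|\lesssim r\lesssim\epsilon$, and the block of $S$ on $u^\perp$ is uniformly positive definite. Its Schur complement vanishes, so $u^TSu\lesssim\epsilon^2$.

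Let $\bar x+v$ be the point of $\Sigma$ nearest to $x$. Then $\|v\|\le\|x-\bar x\|$, and Proposition 1(b) gives $Mv=0$ and $\langle v,\bar s\rangle=0$. It follows that $\langle F(x),v\rangle=0$ and that the matrix part of $v$ is a nonnegative multiple of $uu^T$. Hence $\epsilon\langle g,v\rangle=\langle s,v\rangle\lesssim\epsilon^2\|v\|$. Using $\langle\bar g,v\rangle\ge0$, we get

$$\mu\|x-\bar x\|^2\le\langle g,v\rangle+L\|x-\bar x\|\,d\lesssim\epsilon\|x-\bar x\| .$$

Thus $\Delta\lesssim\epsilon$.

<u>Case 3.</u> $\bar X=0$, and either $\bar S=0$ or $M$ is self-adjoint.

If $\kappa=1$, then $\bar S\ne0$ because $n\ge2$. So $M$ is self-adjoint, $l=n-1$ and $k=0$. By (14) and (19), $\Delta\lesssim r$, and hence $\Delta\lesssim\epsilon$.

Let $\kappa\ge2$. If $\bar S=0$, then $k,l\le n-1$ and $k+l\le n=\kappa$. If $M$ is self-adjoint, then $l=\rho_S$ and $k\le\kappa-1$. In both situations $j\le\kappa-2$. By (12), (18) and (19), $\eta\lesssim\sqrt{\delta r}=\delta\epsilon^{1/4}$. So (17) gives

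$$\Delta^{2^\kappa}\lesssim\delta^{2^\kappa}\lesssim\epsilon .$$

<u>Case 4.</u> $k+l\le n-1$.

The height is at most $\kappa-1$. By (15) and (18), $\Delta^{2^{\kappa+1}}\lesssim r^2\le\epsilon\Delta$. This suffices, since $2^{\kappa+1}-1\le3\cdot2^\kappa-3$ for $\kappa\ge1$.

The proof is now complete for self-adjoint $M$. In the remaining two cases, $k+l=n$, $k,l\ge1$ and $(\bar X,\bar S)\ne(0,0)$. By (9) and (11),

$$\eta^2\lesssim r^2\Big(1+\frac{\xi_1}{\sigma_l}+\frac{\sigma_1}{\xi_k}\Big). \tag{20}$$

All estimates used below are symmetric in $X$ and $S$.

<u>Case 5.</u> $\kappa=1$.

By symmetry, assume $(k,l)=(\rho_X,\rho_S+1)$. Then $\bar X\neq0$ and $\xi_1=\xi_k=1$, so $\eta^2\lesssim r^2/\sigma_l$. By (9), (14) and (18),

$$\Delta\lesssim\sqrt r+\sqrt{\sigma_1\sigma_l}.$$

If $\Delta\lesssim\sqrt r$, then $\Delta^3\lesssim\epsilon$ and we are done. Otherwise $\Delta^t\lesssim\sigma_l$, where $t=2$ if $\bar S\ne0$, and $t=1$ if $\bar S=0$ (since then $l=1$).

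By (13), either $d\lesssim\eta$ or $\sigma_l\lesssim\eta$. These give, respectively,

$$\Delta^{2+t}\lesssim d\,\sigma_l\lesssim\epsilon\qquad\text{and}\qquad\Delta^{3t}\lesssim\sigma_l^3\lesssim\epsilon\Delta .$$

Thus $\Delta^5\lesssim\epsilon$ if $\bar S\ne0$, and $\Delta^3\lesssim\epsilon$ if $\bar S=0$, as required.

<u>Case 6.</u> $\kappa\ge2$.

Here $\nu\ge9$. If $d\lesssim\eta$, then (18) gives $\Delta^6\lesssim d^3\lesssim\epsilon$, which suffices. Otherwise, put

$$\omega:=\min\{\xi_1\xi_k,\ \sigma_1\sigma_l\}\le\xi_1\sigma_1 .$$

By (13), $\omega\lesssim\eta$. By (20), $\eta^2\lesssim r^2\xi_1\sigma_1/\omega$. Hence

$$\omega^3\lesssim r^2\xi_1\sigma_1. \tag{21}$$

Lower $k$ by one if $\omega=\xi_1\xi_k$, and lower $l$ by one otherwise. Since $\omega\to0$, the new pair $(k',l')$ is admissible. Its height is $\kappa-1$, and

$$\eta':=\eta(k',l')\lesssim\sqrt r+\sqrt\omega .$$

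If $\bar X\ne0$ and $\bar S\ne0$, then $(\eta')^6\lesssim r^2\le\epsilon\Delta$. So (15) gives $\Delta^{3\cdot2^\kappa-1}\lesssim\epsilon$.

Otherwise, assume by symmetry that $\bar S=0$. Then $\xi_1=1$ and $\sigma_1\lesssim\delta$. If $l'\ge1$, then (16) and (21) give

$$\delta^{3\cdot2^\kappa}\lesssim(\eta')^6\lesssim r^3+r^2\delta\lesssim\epsilon\delta^3 ,$$

so $\Delta^{3\cdot2^\kappa-3}\lesssim\epsilon$.

If $l'=0$, then $\omega=\sigma_1^2$, and (21) reads $\sigma_1^5\lesssim r^2$. Hence $(\eta')^5\lesssim r^2\le\epsilon\Delta$, and (15) gives $\Delta^{5\cdot2^{\kappa-1}-1}\lesssim\epsilon$. This suffices, since $5\cdot2^{\kappa-1}-1\le3\cdot2^\kappa-3$ for $\kappa\ge2$. ∎

**Note 1.** The mapping $G$ enters the proof only through (3) and the definition of $W_\epsilon$. Thus $\tau$ depends only on $F$, $\bar x$, $G(\bar x)$, $\mu$ and $L$. The exponent does not depend on $m$, and it depends on $n$ only through $\kappa$.

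**Note 2.** The alternative (13), with its loss of one square root per step, is the mechanism of Sturm's bound [15]. The device of keeping $\mathrm{dist}(x,\Sigma)$ in the residual and cancelling it afterwards appears in [8]. The scales of Step 2 play a role similar to that of the decomposition (35) in [16]. The additional ingredients are the product inequality (11), the bound (14), which avoids the square root in (5), and the cubic inequality (21).

## 3 Sharpness of the Error Bounds

We now show that no entry of the table can be lowered. The chain of squarings used below is adapted from Sturm's example [15] (also see [6, Example 4.5.1]).

**Proposition 3** *Fix $n\ge2$, nonnegative integers $\rho_X,\rho_S$ with $\rho_X+\rho_S\le n$, and one of the two columns of the table. There exist $m\ge0$, a monotone affine $F$ with $\Sigma\ne\emptyset$, and $a\in\mathcal H$ such that, for $G(x)=x-a$, the limit pair has ranks $(\rho_X,\rho_S)$ and*

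$$\|x^\epsilon-\bar x\|\asymp\epsilon^{1/\nu}\qquad\text{as }\epsilon\to0 .$$

*For the last column, $M$ is self-adjoint. If $\nu>1$, we can take $m=0$, except possibly for general $M$ with $\rho_X=0<\rho_S$.*

**Proof.** We construct approximate solutions of (2) and compare them with $x^\epsilon$. Let $(x,s)\in K\times K^*$ be an orthogonal pair, and put $R:=s-F(x)-\epsilon(x-a)$. Let $s^\epsilon:=F(x^\epsilon)+\epsilon(x^\epsilon-a)$. Then $\langle x-x^\epsilon,s-s^\epsilon\rangle\le0$ and $s-s^\epsilon=(M+\epsilon I)(x-x^\epsilon)+R$. Hence

$$\|x-x^\epsilon\|\le\|R\|/\epsilon. \tag{22}$$

*Step 1: a chain.* Fix $p\ge1$, and index rows and columns from $0$. With $e_i$ the coordinate vectors, put $E_i:=e_ie_i^T$ and $E_{ij}:=e_ie_j^T+e_je_i^T$. Define

$$M_0X:=\sum_{i=1}^{p-1}\langle A_i,X\rangle A_i,\qquad A_i:=E_i-E_{0,i+1}.$$

This operator is self-adjoint and monotone. Given $y,\lambda>0$, set $v_0:=1$, $v_p:=2y^{2^{p-1}}$ and $\lambda_p:=\lambda$. Define, by backward recursion,

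$$\lambda_i:=\lambda_{i+1}v_{i+1}\quad(0\le i<p),\qquad v_i:=\sqrt{2v_{i+1}+\lambda_i}\quad(1\le i<p).$$

Let $v:=\sum_{i=0}^pv_ie_i$ and

$$Y:=vv^T,\qquad Z:=\sum_{i=1}^p\lambda_i(e_i-v_ie_0)(e_i-v_ie_0)^T .$$

These matrices are positive semidefinite, and $Zv=0$. Since $\langle A_i,Y\rangle=v_i^2-2v_{i+1}=\lambda_i$ and $\lambda_iv_i=\lambda_{i-1}$, we have

$$Z=M_0Y+\lambda E_p-\lambda_0E_{01}+Z_{00}E_0. \tag{23}$$

Let $y\to0$ and $\lambda\to0$. Then $v_i^2=v_{i+1}(2+\lambda_{i+1})\sim2v_{i+1}$ for $1\le i<p$. Also, $\lambda_1v_1^2=\lambda_0v_1$, and the ratio of $\lambda_{i+1}v_{i+1}^2$ to $\lambda_iv_i^2$ is $v_{i+1}/v_i^2\to1/2$. Hence, for $1\le i\le p$,

$$v_i\sim2y^{2^{i-1}},\qquad\lambda_0\sim2^p\lambda\,y^{2^p-1},\qquad\lambda_iv_i^2\sim2^{2-i}y\lambda_0,\qquad Z_{00}\sim4(1-2^{-p})\,y\lambda_0. \tag{24}$$

*Step 2: a skew-adjoint coupling.* Add one more index $f:=p+1$, and define

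$$M_1X:=2X_{pf}E_p-X_{pp}E_{pf}.$$

Then $\langle M_1X,X\rangle=0$. Given a scalar $u>0$, take $\lambda:=v_p^4/u$ in Step 1, and put

$$\zeta:=\frac{v_p^3}{u},\qquad\hat v:=v+\zeta e_f,\qquad b:=e_f-\frac{v_p^2}{u}e_p,\qquad\hat Y:=\hat v\hat v^T,\qquad\hat Z:=Z+u\,bb^T .$$

Since $b^T\hat v=0$, the matrices $\hat Y$ and $\hat Z$ are positive semidefinite and orthogonal. We have $u\,bb^T=uE_f-v_p^2E_{pf}+\lambda E_p$ and $\hat Y_{pf}=\lambda$. So (23) gives

$$\hat Z=(M_0+M_1)\hat Y+uE_f-\lambda_0E_{01}+Z_{00}E_0. \tag{25}$$

*Step 3: four families.* In each family $m=0$. We specify $F$, a solution $X^0$ of (1), and a trial pair $(X,S)$ depending on $y$.

(i). The order is $p+1$ and $F(X)=M_0X+X_{pp}E_p$. Take $X^0=E_0$, $\lambda=v_p^2$, $w=1$ and $(X,S)=(wY,wZ)$.

(ii). Proceed as in (i), but with $X^0=0$ and $w=y$.

(iii). The order is $p+2$ and $F(X)=(M_0+M_1)X+E_f$. Take $X^0=E_0$, $u=1$, $w=1$ and $(X,S)=(w\hat Y,w\hat Z)$.

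(iv). The order is $p+2$ and

$$F(X)=(M_0+M_1)X+(X_{00}-1)E_f-X_{ff}E_0 .$$

Take $X^0=E_0$, $u=\sqrt{2^{-p}y}$, $w=1/(1-u)$ and $(X,S)=(w\hat Y,w\hat Z)$.

Each $F$ is monotone, and its linear part is self-adjoint in (i) and (ii). In each family $\lambda\to0$ as $y\to0$, so (24) applies. Put $\chi:=\zeta^2$ in (iv) and $\chi:=0$ otherwise. By (23) and (25), using $wu=w-1$ in (iv),

$$S-F(X)=-w\lambda_0E_{01}+w(Z_{00}+\chi)E_0 .$$

Choose

$$a:=X^0+\tfrac14E_{01},\qquad\epsilon:=\frac{w\lambda_0}{\frac14-X_{01}}\sim4w\lambda_0 .$$

Then the $(0,1)$ entry of $R$ vanishes. All entries of $X$ other than $X_{00}$, $X_{01}$ and $X_{10}$ are $O(y^2)$. By (24),

$$R/\epsilon=\Big((1-2^{-p})y+\frac{w\chi}{\epsilon}-(w-X^0_{00})\Big)E_0+o(y).$$

In (iv), we have $\chi=\lambda_pv_p^2/u$. So (24) gives $w\chi/\epsilon\sim2^{-p}y/u=u$, while also $w-1\sim u$. We obtain the following asymptotics.

| Family | $\Vert X-X^0\Vert$ | $\Vert R\Vert/\epsilon$ | order of $\epsilon$ | ranks of $X^0,F(X^0)$ | $\kappa$ |
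|---|---|---|---|---|---|
| (i) | $\sim2\sqrt2\,y$ | $\sim(1-2^{-p})y$ | $y^{2^{p+1}-1}$ | $1,\ 0$ | $p$ |
| (ii) | $\sim y$ | $\sim2^{-p}y$ | $y^{2^{p+1}}$ | $0,\ 0$ | $p+1$ |
| (iii) | $\sim2\sqrt2\,y$ | $\sim(1-2^{-p})y$ | $y^{3\cdot2^p-1}$ | $1,\ 1$ | $p$ |
| (iv) | $\sim u$ | $o(u)$ | $u^{3\cdot2^{p+1}-3}$ | $1,\ 0$ | $p+1$ |

In every row, the ratio of $\|R\|/\epsilon$ to $\|X-X^0\|$ has a limit less than $1$. By (22), $\|x^\epsilon-X^0\|\asymp\|X-X^0\|$, and in particular $\bar x=X^0$. As $\epsilon$ depends continuously on $y$, this covers all small $\epsilon$. So the four families attain the order $\epsilon^{1/\nu}$ with, respectively,

$$\nu=2^{\kappa+1}-1\ \ (\kappa\ge1),\qquad2^\kappa\ \ (\kappa\ge2),\qquad3\cdot2^\kappa-1\ \ (\kappa\ge1),\qquad3\cdot2^\kappa-3\ \ (\kappa\ge2).$$

For $\kappa=1$, the value $3\cdot2^\kappa-3=3$ is attained by (i).

*Step 4: the other ranks.* To increase the ranks without changing $\kappa$, enlarge the matrices by two diagonal blocks. Let the new mapping send a matrix with leading block $X$ to $F(X)\oplus0\oplus I$, and take the center $a\oplus I\oplus0$. The regularized solution is then $x^\epsilon\oplus I\oplus0$. Monotonicity and self-adjointness are preserved. This covers all entries with $\nu>1$, except those for general $M$ with $\rho_X=0<\rho_S$.

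For these entries, start from an example just constructed, with $m=0$ and ranks $(\rho_S,0)$. Its slack satisfies $\|s^\epsilon\|\le C\|x^\epsilon-\bar x\|$ for small $\epsilon$, with some $C>0$. Put $\beta:=2C$. On $\mathcal S^n_+\times\mathcal S^n$, with the second factor free, consider the monotone mapping

$$\tilde F(P,X):=(\beta X,\ F(X)-\beta P)$$

and the center $(0,a)$. The trial point $(s^\epsilon/\beta,x^\epsilon)$, with slack $(\beta x^\epsilon,0)$, has $R=(-\epsilon s^\epsilon/\beta,0)$. Thus $\|R\|/\epsilon\le\frac12\|x^\epsilon-\bar x\|$. By (22), the new regularized solution tends to $(0,\bar x)$ at the same rate as before. The limiting slack is $(\beta\bar x,0)$, so the ranks are $(0,\rho_S)$.

Finally, suppose $\nu=1$. Choose orthogonal positive semidefinite matrices $\bar X,\bar S$ of the required ranks. Take $m=1$, $F(X,z)=(\bar S,z)$ and $a=(\bar X,1)$. Then $x^\epsilon=(\bar X,\epsilon/(1+\epsilon))$. ∎

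Maximizing over the ranks gives the bound in terms of $n$ alone.

**Proposition 4** *Under the assumptions of Proposition 2, the largest $\gamma$ such that $\|x^\epsilon-\bar x\|=O(\epsilon^\gamma)$ for every problem of order $n$ is*

$$\gamma=\frac14\quad(n=2),\qquad\gamma=\frac1{3\cdot2^{n-1}-3}\quad(n\ge3).$$

*Among problems with self-adjoint $M$, it is $2^{-n}$. These values do not change if we require $m=0$ and $G$ of the form $G(x)=x-a$.*

**Proof.** We have $\kappa\le n-2$ if $\bar X$ and $\bar S$ are both nonzero, and $\kappa\le n-1$ if one of them is nonzero. So the largest value of $\nu$ is $\max\{2^n,3\cdot2^{n-1}-3\}$ for general $M$, and $2^n$ for self-adjoint $M$. Families (ii) and (iv) attain these values. ∎

**Note 3.** If free variables are allowed, the examples with $\nu>1$ can be converted to examples with $G(x)=x$. On $K\times\mathcal H$, put

$$\tilde F(x,z):=(F(x)+x-z-2a,\ z-x+2a).$$

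This preserves monotonicity and self-adjointness. Regularize with the identity and eliminate $z=(x-2a)/(1+\epsilon)$. What remains is the Tikhonov regularization of $F$ with parameter $\epsilon'=\epsilon(2+\epsilon)/(1+\epsilon)$ and center $2a/(2+\epsilon)$. By (22), its solution is $x^{\epsilon'}+O(\epsilon)$. So the rate and the limiting ranks are unchanged.

**Note 4.** The square in Tseng's inequality (5) cannot be removed on the semidefinite cone. In family (ii), the curve $x^\epsilon$ is itself semialgebraic. Cases 2 and 3 of the proof of Proposition 2 then give $\mathrm{dist}(x^\epsilon,\Sigma)\lesssim\epsilon^{2^{1-n}}$. Hence $\|x^\epsilon-\bar x\|^2\asymp\mathrm{dist}(x^\epsilon,\Sigma)$ in this family.

We close this section with the smallest problem that is slower than every self-adjoint problem of the same order.

**Example 1.** Family (iv) with $p=1$ has $n=3$ and

$$F(X)=\begin{bmatrix}-X_{22}&0&0\\0&2X_{12}&-X_{11}\\0&-X_{11}&X_{00}-1\end{bmatrix},\qquad G(X)=X-\begin{bmatrix}1&1/4&0\\1/4&0&0\\0&0&0\end{bmatrix}.$$

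The linear part of $F$ is skew-adjoint. If $X$ and $F(X)$ are positive semidefinite, then successively $X_{22}=0$, $X_{12}=0$ and $X_{11}=0$. So $\Sigma=\{tE_0:t\ge1\}$ and $\bar x=E_0$. In the construction, $y=2u^2$ and $\epsilon\sim4\lambda_0=4096\,u^9$. Therefore

$$x^\epsilon=\Big(1+(\epsilon/4096)^{1/9}\Big)E_0+o(\epsilon^{1/9}).$$

To leading order, the whole error lies along the solution set. By Proposition 4, every problem of order $3$ with self-adjoint $M$ has error $O(\epsilon^{1/8})$.

## 4 Summary and Open Questions

We have found the exact worst-case rate at which regularized solutions approach their limit, for solvable monotone affine semidefinite complementarity problems with strongly monotone Lipschitz regularizers. The rate is determined by the rank defect $\kappa$ at the limit and by whether $\bar X$ or $\bar S$ vanishes. Tseng's $O(\sqrt\epsilon)$ bound for the orthant fails for every $n\ge2$, and Proposition 4 gives its best possible replacement.

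The following questions are not settled here.

**Q1.** For general $M$ with $\bar X=0\ne\bar S$ and $\kappa\ge1$, our examples use free variables. What is the exact exponent for these ranks when $m=0$?

**Q2.** The operator $M_1$ couples the matrix directly to its slack. No such coupling occurs in the optimality conditions of a linear semidefinite program. What is the exact exponent for that subclass?

**Q3.** The bounds of [16] for the orthant allow $F$ to be pseudo-monotone, whereas (8) relies on monotonicity. Does Proposition 4 remain true for pseudo-monotone affine $F$?
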